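# A short validity proof for a linear formulation of the Synchronous Management of Energy Production and Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract** When hydrogen is produced locally from solar energy, its production has to be scheduled together with the refuelings of the vehicle that uses it. Bendali, Mole Kamga, Mailfert, Quilliot and Toussaint modeled this problem by a Mixed Integer Linear Program, and their main theorem asserts that the model is exact. We give a simpler proof, made of one substitution and one remark on closed walks. It shows that the problem and the program attain exactly the same costs. If the vehicle may wait only at the plant, they still have the same optimal value. As in the original formulation, travel times and energies are positive and satisfy the triangle inequality, and each tank must end with at least its initial load. The plant capacity must be imposed at the final date either in both the problem and the program or in neither. An example shows that this precaution is necessary.

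**Keywords:** Mixed Integer Linear Program, Synchronization, Hydrogen production, Big M constraints, Triangle inequality.

## 1 Introduction

A hydrogen vehicle supplied by a small solar plant cannot be scheduled independently of that plant. Both tanks are limited, the yield varies over time, and production must stop during each refueling. For one vehicle following a fixed tour, this leads to the Synchronous Management of Energy Production and Consumption problem ($SMEPC$). Bendali et al. treated it by dynamic programming in [1, 2]. In [3], they introduced a program $MILP_{SMEPC}$. Their Theorem 3.1 states that this program has a feasible solution if and only if $SMEPC$ has one of the same cost.

The proof in [3] is the closest earlier work, and we know of no simpler one. It starts from an optimal solution in each direction. It splits the production into maximal intervals, shows that the matching between refuelings and periods preserves order, and invokes optimality to make the time constraints tight.

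The proof given here needs none of these steps. We compare the problem and the program one leg and one period at a time, for arbitrary solutions. Once the variables are given their meaning, almost every constraint is an identity or an instance of a rule of the problem. The exceptions are a fuel reserve constraint and the switched-off Big M constraints, which the proof in [3] does not check. They all follow from one fact: the route is a closed walk through the plant. The hypotheses are those of [3], in particular the triangle inequality, with three conventions made explicit in Section 2.3.

The model and its notation come from [3]. So do the remark that a few variables determine the others [3, Section 5.1] and the indication that the reserve constraint rests on the triangle inequality [3, Section 3.2.2]. The linearization of a product of binary variables is classical [4].

Section 2 states the problem. Section 3 recalls the program and proves the theorem. Section 4, which that proof does not use, deals with restricted waiting and integer quantities and gives an example. Section 5 concludes.

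## 2 Problem description, definitions and notations

### 2.1 *The model*

A vehicle visits the stations $0,1,\dots,M+1$ in this order, where $0$ and $M+1$ both denote the depot. The trip from $j$ to $j+1$ is called *leg* $j$.

- A *direct* leg takes time $t_j$ and energy $e_j$.
- On a *refueling* leg, the vehicle drives to the plant (time $d_j$, energy $\epsilon_j$), refuels during one whole period, and drives on to $j+1$ (time $d^*_{j+1}$, energy $\epsilon^*_{j+1}$).

These times and energies are positive and satisfy the triangle inequality: a trip takes no more time, and no more energy, than any sequence of trips with the same origin and destination.

The horizon $T_{\rm Max}=Np$ consists of the periods $[pi,p(i+1)[$, $0\le i\le N-1$. The plant is initially idle, and it yields $R_i$ units if it produces during period $i$. The tanks of the plant and of the vehicle have capacities $C^{\rm MP}$ and $C^{\rm Veh}$, and initial loads $H_0\le C^{\rm MP}$ and $E_0\le C^{\rm Veh}$. All these data are nonnegative integers, and $p\ge1$.

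A *plan* consists of:

- a production schedule $z\in\{0,1\}^N$;
- a set $J$ of refueling legs, with a period $i(j)$ and a quantity $L_j\ge0$ for each $j\in J$, where we set $L_j=0$ for $j\notin J$;
- arrival dates $T_0,\dots,T_{M+1}$.

A plan is a *solution* of $SMEPC$ if it obeys four rules.

**(R1) Timetable.** We have $T_0=0$ and $T_{M+1}\le T_{\rm Max}$, and every leg is given enough time:
$$T_j+t_j\le T_{j+1}\quad\text{for } j\notin J,$$
$$T_j+d_j\le p\,i(j)\quad\text{and}\quad p\,i(j)+p+d^*_{j+1}\le T_{j+1}\quad\text{for } j\in J.$$

**(R2) Exclusion.** Each period hosts at most one operation, either production or one refueling.

**(R3) Plant tank.** Its load stays in $[0,C^{\rm MP}]$ and ends at $H_0$ or more.

**(R4) Vehicle tank.** Its load stays in $[0,C^{\rm Veh}]$ and ends at $E_0$ or more.

### 2.2 *The objective*

A plan is charged $Cost^F$ whenever the plant passes from idle to producing, $Cost^V_i$ for each producing period $i$, and $\alpha T_{M+1}$ for the tour, where $\alpha\ge0$. The total is its *cost*, which is to be minimized.

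### 2.3 *Conventions*

The problem is described in words in [3], and three points have to be fixed.

- **Final loads.** They are bounded from below, as specified in [3, Section 3.2.2].
- **Waiting.** Rule (R1) allows spare time on any leg. Waiting only at the plant is covered by Corollary 4.2.
- **Last period.** The program printed in [3] does not impose the plant capacity at date $T_{\rm Max}$. We therefore fix $N'\in\{N-1,N\}$ and impose the upper bound of (R3) up to date $pN'$. The choice $N'=N-1$ gives the printed program. The choice $N'=N$ also forbids an overflow in the last period. The proof is the same for both.

## 3 The Mixed Integer Linear Programming formulation

Unless stated otherwise, $0\le i\le N-1$ and $0\le j\le M$.

### 3.1 Variables

The program uses $z$, $L$, $T$, auxiliary dates $T^*_j$, and the variables below. For each of them we give its *natural value* in a plan.

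- $U_{i,j}=1$ if $j\in J$ and $i=i(j)$, and $U_{i,j}=0$ otherwise.
- $x_j=\sum_iU_{i,j}$ and $\delta_i=\sum_jU_{i,j}$ count the refuelings on leg $j$ and in period $i$.
- $m_{i,j}=U_{i,j}L_j$ and $L^*_i=\sum_jm_{i,j}$ are the quantities delivered.
- $y_i=z_i(1-z_{i-1})$, with $z_{-1}=0$, marks the activations of the plant.
- $V_i^{\rm MP}$, for $0\le i\le N$, is the load of the plant at date $pi$.
- $V_j^{\rm Veh}$, for $0\le j\le M+1$, is the load of the vehicle at station $j$.

### 3.2 The program $MILP_{SMEPC}$

We keep the numbering of [3].

$$\textbf{Minimize}\quad \sum_i\big(Cost^Fy_i+Cost_i^Vz_i\big)+\alpha T_{M+1}\tag{1}$$

**Production constraints:**

$$\begin{array}{ll}
y_0=z_0,\quad \delta_0=0 & (2)\\
y_i\le z_i,\quad y_i\le1-z_{i-1},\quad y_i\ge z_i-z_{i-1}\qquad(i\ge1) & (3),(4),(5)\\
z_i+\delta_i\le1\qquad(i\ge1) & (6)\\
V_0^{\rm MP}=H_0,\quad V_i^{\rm MP}\le C^{\rm MP}\ \ (0\le i\le N'),\quad V_N^{\rm MP}\ge H_0\quad & (7),(8),(9)\\
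V_{i+1}^{\rm MP}=V_i^{\rm MP}+R_iz_i-L_i^* & (10)\\
V_i^{\rm MP}\ge0,\quad L_i^*\ge0 & (11)\\
L_i^*\le C^{\rm MP}\delta_i & (12)
\end{array}$$

**Vehicle constraints:**

$$\begin{array}{ll}
V_0^{\rm Veh}=E_0,\quad V_j^{\rm Veh}\le C^{\rm Veh},\quad V_{M+1}^{\rm Veh}\ge E_0 & (13),(14),(15)\\
V_j^{\rm Veh}\ge\epsilon_j & (16)\\
V_{j+1}^{\rm Veh}=V_j^{\rm Veh}-e_j+(e_j-\epsilon_j-\epsilon_{j+1}^*)x_j+L_j & (17)\\
L_j\ge0,\quad L_j\le C^{\rm Veh}x_j,\quad V_j^{\rm Veh}-\epsilon_j+L_j\le C^{\rm Veh}\quad & (18),(19),(20)\\
T_0=0,\quad T_j\ge0 & (21),(22)\\
T_{j+1}-T_j-t_j\ge-2T_{\rm Max}\,x_j & (23)\\
T_{j+1}-T_j^*-p-d_{j+1}^*\ge-2T_{\rm Max}(1-x_j) & (24)\\
T_j^*\ge T_j+d_j,\quad T_{M+1}\le T_{\rm Max} & (25),(26)
\end{array}$$

**Synchronization constraints:**

$$\begin{array}{ll}
\sum_iU_{i,j}=x_j,\quad \sum_jU_{i,j}=\delta_i & (27),(28)\\
\sum_ipi\,U_{i,j}\le T_j^* & (29)\\
\sum_ipi\,U_{i,j}\ge T_j+d_j-2T_{\rm Max}(1-x_j)\quad & (30)\\
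\sum_jm_{i,j}=L_i^*,\quad \sum_im_{i,j}=L_j & (31),(32)\\
m_{i,j}\le C^{\rm Veh}U_{i,j},\quad m_{i,j}\ge0 & (33),(34)
\end{array}$$

**Decision variable constraints:**

$$y_i,\ z_i,\ \delta_i,\ x_j,\ U_{i,j}\in\{0,1\}\qquad\text{(35)–(40)}$$

### 3.3 Validity of the formulation

**Lemma 3.1.** In every solution of $SMEPC$ and for every leg $j$, the times $t_j$, $d_j$ and $d^*_{j+1}$ are at most $T_{\rm Max}-p$, and $V_j^{\rm Veh}\ge\epsilon_j$.

*Proof.* The vehicle burns fuel and returns with at least $E_0$, so it refuels at least once. Its route is therefore a closed walk through the plant and all the stations, with driving time at most $T_{\rm Max}-p$. Read cyclically, this walk leads from any of its points to any other. The triangle inequality gives the time bounds.

Now follow the walk from $j$ to the next visit to the plant. If the tour ends first, the vehicle then holds at least $E_0$, which is enough to repeat its initial run to the plant. In either case $V_j^{\rm Veh}$ pays for a way from $j$ to the plant, and such a way consumes at least $\epsilon_j$. □

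**Theorem 3.2** (Theorem 3.1 of [3]). Under the assumptions of Section 2, for every number $c$, $MILP_{SMEPC}$ has a feasible point of value $c$ if and only if $SMEPC$ has a solution of cost $c$.

*Proof.* At the natural values of a plan, (1) is the cost of that plan. Both constructions below therefore preserve the cost.

Take a feasible point. By (27), $U$ selects one period $i(j)$ for each leg of $J=\{j:x_j=1\}$, and none for the other legs. Together with $z$, $L$ and $T$, this is a plan, by (18) and (19). The remaining variables, apart from $T^*$, are forced to their natural values: $y$ by (2)–(5), $\delta$ by (28), $m$ by (32)–(34), $L^*$ by (31), and the loads by (7), (10), (13) and (17). The rules can now be read off.

- (R1): The boundary conditions are (21) and (26), and the condition on a direct leg is (23). On a refueling leg, (30), (29) and (24) read
$$T_j+d_j\le p\,i(j)\le T_j^*\le T_{j+1}-p-d^*_{j+1}.$$
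- (R2): This follows from (6) and $\delta_0=0$.
- (R3): By (R2), the load is monotone within each period, so (8), (9) and (11) suffice.
- (R4): The load is lowest on reaching the plant or at the end, where (16) and (15) apply. It is highest on leaving the plant or at the start, where (20) and (14) apply.

Conversely, take a solution and give the variables their natural values. Put $T_j^*=p\,i(j)$ for $j\in J$, and $T_j^*=T_j+d_j$ for $j\notin J$. The table accounts for every constraint.

| Constraints | Reason |
|---|---|
| $y_0=z_0$, (3)–(5), (7), (10), (13), (17), (18), (27), (28), (31), (32), (34) | True in any plan |
| $\delta_0=0$, (21), (22), (25), (26), (29); (23) for $j\notin J$; (24), (30) for $j\in J$ | (R1), with positive travel times |
| (6), (35)–(40) | (R2) |
| (8), (9), (11), (12) | (R2), (R3): the plant delivers at most a full tank |
| (14), (15), (19), (20), (33) | (R4): the vehicle receives at most a full tank |
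| (16) | Lemma 3.1 |
| (23) for $j\in J$; (24), (30) for $j\notin J$ | Lemma 3.1 |

For the last row, note that $T_j\le T_{j+1}\le T_{\rm Max}$. The three constraints thus hold as soon as $t_j$, $d_j+p+d^*_{j+1}$ and $T_{\rm Max}+d_j$, respectively, are at most $2T_{\rm Max}$, which the lemma ensures. □

Both constructions preserve integrality. Hence the theorem also holds if dates and quantities are required to be integers on both sides.

## 4 Variants of the model

### 4.1 Restricted waiting and integer quantities

Call a solution *regular* if all $L_j$ are integers and the vehicle waits only at the plant, before refueling. The next lemma uses two folklore devices: shifting a schedule to the left and rounding partial sums.

**Lemma 4.1.** Every solution can be replaced by a regular solution of no greater cost.

*Proof.* Keep $z$, $J$ and the periods $i(j)$. Set $T'_0=0$, then $T'_{j+1}=T'_j+t_j$ for $j\notin J$ and $T'_{j+1}=p\,i(j)+p+d^*_{j+1}$ for $j\in J$. By induction, $T'_j\le T_j$. So $T'$ obeys (R1), and the cost does not increase.

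Let $S_j=\sum_{k<j}L_k$ for $0\le j\le M+1$. By (R1), the refuelings take place in the order of the legs. At the start or end of any trip or operation, the load of the tank concerned is therefore an integer independent of $L$, plus or minus a single $S_j$. Thus (R3) and (R4) amount to integer bounds on the individual $S_j$, and $\lfloor S_j\rfloor$ satisfies the same bounds. Take $L'_j=\lfloor S_{j+1}\rfloor-\lfloor S_j\rfloor$, which is nonnegative and vanishes for $j\notin J$. □

**Corollary 4.2.** Under the assumptions of Section 2, $SMEPC$ is feasible if and only if $MILP_{SMEPC}$ is, and they then have optimal solutions of the same cost. This remains true if $SMEPC$ allows waiting only at the plant before refueling, or requires integer quantities, or both.

*Proof.* There are finitely many regular solutions, and they belong to each of these variants. By Lemma 4.1, if any solution exists, then a cheapest regular one exists and is optimal in every variant. Apply Theorem 3.2. □

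### 4.2 An example

Let $M=1$, $N=p=3$, $E_0=2$ and $C^{\rm Veh}=H_0=3$. Let all travel times, energies and costs, as well as $\alpha$, be equal to $1$, and let $R_i=R$ for all $i$. Only period $1$ can host a refueling. So every solution refuels exactly once, burns $3$ units, produces at least once, and returns at date $7$ or later. Its cost is at least $9$.

Consider the plan of cost $9$ given by
$$z=(0,0,1),\qquad J=\{1\},\qquad i(1)=1,\qquad L_1=3,\qquad T=(0,2,7).$$
Its loads are $V^{\rm Veh}=(2,1,2)$ and $V^{\rm MP}=(3,3,0,R)$. Extend it by its natural values and $T^*=(1,3)$.

- If $R=C^{\rm MP}=3$, this point is optimal, although (23) is slack on the direct leg $0$. So optimality does not imply the tightness invoked in [3].
- If $R=4$ and $C^{\rm MP}=3$, the point satisfies the printed program, although any production overflows the tank. So the theorem would be false with $N'=N$ in the problem and $N'=N-1$ in the program.
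- If $R=C^{\rm MP}=4$, the point is feasible. No solution restores both initial loads exactly, since $3$ units are burnt and a multiple of $4$ is produced. So the final conditions cannot both be read as equalities.

## 5 Conclusion

With the conventions of Section 2.3, the validity of $MILP_{SMEPC}$ follows from a substitution and from the triangle inequality along the closed route. Neither optimality nor the non-crossing structure of the refuelings is needed. If the plant capacity is meant to hold up to the final date, constraint (8) of [3] has to be extended to $i=N$.
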